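# DIVERGENCE OF THE MODIFIED NEURODYNAMIC MODEL FROM POSITIVE STATES: A SHARP CONDITION NUMBER THRESHOLD FOR A CLASS OF Z-MATRIX PROBLEMS WITH ONE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

Malek and Hosseinipour-Mahani proposed a recurrent neural network for non-convex quadratic problems with Z-matrices, in which the augmented Lagrangian multiplier is replaced by an average. This paper studies how far its global convergence extends. We assume that there is one non-convex constraint, that the Hessian of the objective has its spectrum in $[a,L]$ with $a>0$, and that the network starts from a positive point with a non-negative multiplier.

For problems with no linear terms and a strictly feasible origin, every trajectory converges to the global minimizer if $L\le 2a$. For all $L>2a$ and $r>0$ we construct such a problem, in sufficiently high dimension, on which the network diverges from every state whose coordinates are all at least $r$. The KKT pair of this problem is unique and locally exponentially stable. The worst-case exponential growth rate is exactly $L-2a$. When the linear coefficients of the objective are strictly negative, trajectories are bounded if $L<2a$ and can be unbounded if $L>2a$. For an average with weight $\theta\in(0,1)$, the threshold $2$ becomes $1/(1-\theta)$.

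## 1. INTRODUCTION

Recurrent neural network (RNN) models of primal-dual type are well understood when the Lagrangian is convex. Gao [5] treated convex programs by a model based on the augmented Lagrangian. Xia et al. [13] analyzed a projection model under definiteness conditions on the Hessian of the Lagrangian. Tang et al. [12] proved semi-global exponential stability of augmented primal-dual dynamics for convex problems.

Quadratic problems with Z-matrices are a natural next class, because their convex relaxations are exact [8] and, under the Slater condition, generalized Karush–Kuhn–Tucker (KKT) conditions characterize their global solutions [7]. For this class, Malek and Hosseinipour-Mahani [9] replaced the multiplier $(\lambda+g(x))^+$ in Gao's model by its average with $\lambda$. Their Theorem 3.9 asserts global convergence when a semi-definiteness condition holds on a set containing the equilibrium points.

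Several failures of related models are known. Hauswirth et al. [6] exhibit periodic orbits of a saddle flow without augmentation. Centorrino et al. [4, Lemma 3.2] give a non-convex problem with an equality constraint whose unique KKT point is unstable for the augmented dynamics. Mourrat [10] constructs periodic orbits of gradient descent-ascent under Polyak–Łojasiewicz conditions. These examples do not concern the model of [9], and we know of no published sharp global criterion for that model with a non-convex constraint.

In this paper we give such a criterion for one non-convex constraint, a strongly convex objective and positive initial points. The deciding quantity is the condition number of the objective. Our main construction shows that, for every bound larger than $2$ on this number, the model of [9] can diverge exponentially in high dimension. This happens even though the unconstrained minimizer is strictly feasible. A matching upper bound, for problems with no linear terms and a strictly feasible origin, shows that both the number $2$ and the rate of divergence are optimal. The unmodified model converges on all of the latter problems, so the divergence is caused by the averaging itself.

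The models below can be read as proportional-integral controllers for the multiplier, as in [4, 11]. The mechanism we exploit is then a form of integrator windup [2]. The upper bound combines a quadratic energy of the kind introduced in [1] with the Perron–Frobenius theorem.

Section 2 defines the class of problems. Section 3 introduces the models and states the two bounds. Section 4 contains examples, including one on which the conclusion of [9, Theorem 3.9(ii)] fails. Section 5 concludes, and the longer proofs are in the Appendix.

## 2. PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $l_1$-norm, and $s^+=\max\{s,0\}$. Inequalities between vectors are componentwise, so $x>0$ means that every coordinate is positive. A symmetric matrix is a Z-matrix if its off-diagonal entries are non-positive. Consider

$$\min\ f(x)=\tfrac12x^TAx+b^Tx\qquad\text{s.t.}\qquad g(x)=\tfrac12x^TBx+d^Tx+c\le0, \tag{1}$$

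where $x\in\mathbb R^n$ and $A,B$ are symmetric.

**Definition 2.1.** Let $0<a\le L$. The class $\mathcal Z(a,L)$ consists of the problems (1), in all dimensions, such that $A$ and $B$ are Z-matrices and

$$b\le0,\qquad d\le0,\qquad aI\preceq A\preceq LI,\qquad B\not\succeq0 .$$

A problem is *centered* if $b=d=0$ and $c<0$.

The sign conditions say exactly that the matrices $H_f$ and $H_g$ of [7, 9] are Z-matrices. We use two standard facts.

**Lemma 2.2.** (see [3])

(i) The smallest eigenvalue of a symmetric Z-matrix has a non-negative unit eigenvector.

(ii) Let $G(t)$ be a continuous matrix function with non-negative off-diagonal entries, and let $p(t)\ge0$ be continuous. If $\dot x=Gx+p$ and $x(0)\ge0$, then $x(t)\ge0$ for $t\ge0$.

**Proposition 2.3.** Suppose that $A\succeq aI$ with $a>0$, that $d=0$ and $c<0$, and that $\|B\|\,\|b\|^2<2a^2|c|$. Then $x^*=-A^{-1}b$ is strictly feasible and is the unique global minimizer of (1). Moreover, $(x^*,0)$ is the only KKT pair.

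*Proof.* The function $g$ is negative on the ball $\|x\|\le\|b\|/a$. This ball contains $x^*$, the unique unconstrained minimizer of $f$. A KKT pair with $\lambda=0$ must be $(x^*,0)$.

At a KKT pair with $\lambda>0$ we have $g(x)=0$, so $x^TBx>0$. Hence

$$a\|x\|^2\le x^T(A+\lambda B)x=-b^Tx .$$

Thus $x$ lies in the ball, which contradicts $g(x)=0$. □

## 3. DYNAMICAL SYSTEM

### 3.1. Neurodynamic models

For a weight $\theta\in[0,1]$ put $\sigma=1-\theta$, and consider

$$\dot x=-\nabla f(x)-\mu\nabla g(x),\qquad \dot\lambda=(\lambda+g(x))^+-\lambda,\qquad \mu=\sigma\lambda+\theta(\lambda+g(x))^+ . \tag{2}$$

The model of [9] is the case $\theta=1/2$. The case $\theta=1$ is the model of [5] in the form quoted in [9]. The case $\theta=0$ is the projection model of [13] without sign constraints on $x$.

The right-hand side of (2) is locally Lipschitz, so each initial state determines a unique maximal solution. Along it,

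$$\dot\lambda=\max\{g,-\lambda\},\qquad \mu=\lambda+\theta\dot\lambda\ge\sigma\lambda . \tag{3}$$

Thus $\lambda$ can rise arbitrarily fast, but it cannot fall faster than $e^{-t}$. For $\theta<1$ it continues to act on $x$ however slack the constraint is.

**Lemma 3.1.** Let (1) belong to $\mathcal Z(a,L)$. Let $-\beta<0$ be the smallest eigenvalue of $B$, and let $v\ge0$ be a corresponding unit eigenvector. If $x(0)\ge0$ and $\lambda(0)\ge0$, then $x$, $\lambda$ and $\mu$ remain non-negative, and

$$\frac{d}{dt}\,v^Tx\ge(\beta\mu-L)\,v^Tx-v^Tb . \tag{4}$$

If also $x(0)>0$, then for $0\le s\le t$,

$$\beta\int_s^t\lambda\ \le\ L(t-s)+\ln\frac{\|x(t)\|}{v^Tx(s)}+\beta\theta\lambda(s). \tag{5}$$

*Proof.* By (3), $\lambda\ge0$ and $\mu\ge0$. Lemma 2.2(ii), applied to $\dot x=-(A+\mu B)x-b-\mu d$, gives $x\ge0$.

All entries of $LI-A$ are non-negative, so $v^TAx\le Lv^Tx$. Together with $v^TB=-\beta v^T$ and $d\le0$, this proves (4).

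If $x(0)>0$, then $v^Tx$ stays positive by (4). Dividing by $v^Tx$ and integrating gives

$$\beta\int_s^t\mu\le L(t-s)+\ln\frac{\|x(t)\|}{v^Tx(s)}.$$

Finally, $\int_s^t\lambda\le\int_s^t\mu+\theta\lambda(s)$ by (3). □

### 3.2. Equilibrium points and the global solution

**Proposition 3.2.** Under the assumptions of Proposition 2.3, and for every $\theta\in[0,1]$, the pair $(x^*,0)$ is the only equilibrium point of (2). It is locally exponentially stable.

*Proof.* As in [9, Proposition 3.2], $\dot\lambda=0$ is equivalent to $\lambda\ge0$, $g\le0$ and $\lambda g=0$, and it implies $\mu=\lambda$. Hence the equilibrium points are the KKT pairs.

Near $(x^*,0)$ we have $\lambda+g<0$. The system is smooth there, and its Jacobian at $(x^*,0)$ is block triangular with diagonal blocks $-A$ and $-1$. □

### 3.3. Convergence and divergence analysis

For $0<\theta<1$ define

$$\Gamma=\frac{(1-\theta)L-a}{\theta}. \tag{6}$$

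**Theorem 3.3.** Let $0<\theta<1$, let (1) belong to $\mathcal Z(a,L)$, and let $x(0)>0$ and $\lambda(0)\ge0$.

(i) Suppose that the problem is centered. Then the solution of (2) exists for all $t\ge0$, and
$$\|x(t)\|+\lambda(t)\le C(1+e^{\Gamma t})$$
for some $C$ independent of $t$. If $\Gamma\le0$, the solution converges exponentially to $(0,0)$.

(ii) Suppose that $b<0$, with any $d\le0$ and any $c$. Then the solution exists for all $t\ge0$, and
$$\limsup_{t\to\infty}\ t^{-1}\ln\big(1+\|x(t)\|+\lambda(t)\big)\le\Gamma^+ .$$
If $\Gamma<0$, the solution is bounded.

*Proof.* See Appendix. □

The main result shows that $\Gamma$ cannot be lowered when it is positive.

**Theorem 3.4.** Let $0<\theta<1$, $0<a<L$, $0<\gamma<\Gamma$ and $r>0$. There exist a dimension $n$, matrices $A,B$, and numbers $c<0$, $b_0>0$, $C_0>0$ with the following properties.

For $d=0$ and every $b\le0$ with $\|b\|\le b_0$, problem (1) belongs to $\mathcal Z(a,L)$ and satisfies the assumptions of Proposition 2.3. For every weight in $[0,\theta]$, the solution of (2) satisfies

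$$x_n(t)\ge C_0\,x_n(0)\,e^{\gamma t} \tag{7}$$

throughout its forward interval of existence, in each of these cases:

(i) $x(0)\ge0$, $x_n(0)\ge r$ and $\lambda(0)\ge r$;

(ii) $\lambda(0)=0$ and $x(0)$ lies in a certain non-empty open set of positive feasible points.

In both cases $x(t)$ is unbounded.

*Proof.* See Appendix. □

**Corollary 3.5.** Let $0<\theta<1$ and $0<a\le L$, and consider initial states with $x(0)>0$ and $\lambda(0)\ge0$. The model (2) converges from all these states on all centered problems in $\mathcal Z(a,L)$ if and only if

$$\frac La\le\frac1{1-\theta}.$$

If this inequality fails, the supremum of $\limsup_{t\to\infty}t^{-1}\ln\|x(t)\|$ over these problems and states equals $\Gamma$. The supremum is the same over the problems in $\mathcal Z(a,L)$ with $b<0$. For $\theta=1/2$ the threshold is $2$ and the rate is $L-2a$.

*Proof.* Combine Theorem 3.3 with Theorem 3.4, taking $b=0$ or a small $b<0$. □

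**Remark 3.6.** No fixed choice of a penalty parameter or of a dual gain changes Corollary 3.5. Suppose that $(\lambda+g)^+$ is replaced by $(\lambda+s_1g)^+$ and that the right-hand side of the equation for $\lambda$ is multiplied by $s_2$, where $s_1,s_2>0$. In terms of

$$s_2t,\qquad f/s_2,\qquad (s_1/s_2)^{1/2}g,\qquad (s_1s_2)^{-1/2}\lambda,$$

the system is again (2). This change preserves $L/a$, and it preserves the rate (6) measured in the original time.

## 4. EXAMPLES

The following examples are consequences of the theorems and do not rely on simulation.

**Example 4.1.** (Convergence at the threshold) Consider

$$\min\ \tfrac12(3x_1^2-2x_1x_2+3x_2^2)\qquad\text{s.t.}\qquad \tfrac12(x_1^2-x_2^2)-1\le0 .$$

Here $a=2$ and $L=4$. By Theorem 3.3(i), the model of [9] converges from every state with $x(0)>0$ and $\lambda(0)\ge0$. This includes the states with $\lambda(0)>4\sqrt2$, where the matrix $A+\frac\lambda2B$ used in [9, Theorem 3.8] is indefinite.

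**Example 4.2.** (Comparison of the models) Apply Theorem 3.4 with $\theta=1/2$, $a=1$, $L=3$, $\gamma=0.9$, $r=1$ and $b=0$. Start from the state whose coordinates are all equal to $2$.

| Weight | Behavior |
|---|---|
| $0\le\theta\le1/2$, including [13] and [9] | unbounded, with $x_n(t)\ge2C_0e^{0.9t}$ while the solution exists |
| $2/3\le\theta<1$ | converges to the global solution |
| $\theta=1$, the unmodified model [5] | converges to the global solution |

The second row follows from Theorem 3.3(i). The last row holds on every centered problem. Indeed, for $\theta=1$, inequalities (8) and (9) of the Appendix give

$$\frac d{dt}\big(\|x\|^2+2\lambda^2\big)\le-2a\|x\|^2 .$$

So the state and its derivative are bounded, and $\|x\|^2$ is integrable. Hence $x\to0$ and $g\to c<0$, and then $\lambda\to0$ by (3).

**Example 4.3.** (The hypothesis of [9, Theorem 3.9] does not give global convergence) That theorem assumes that $A_f+\sum_i\frac{\lambda_i}2A_{g_i}\succeq0$ on a set containing all equilibrium points. The paper [9] also requires a non-convex objective.

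To meet both requirements, add a variable $x_0$ to the problem of Example 4.2. Add $-\frac12x_0^2-3x_0$ to the objective, and impose the second constraint $\frac12(x_0^2-1)\le0$. The enlarged problem has Z-matrix data and satisfies the Slater condition.

The new block has the single KKT pair $(x_0,\lambda_0)=(1,4)$. Thus the enlarged network has a single equilibrium point, at which

$$A_f+\sum_i\tfrac{\lambda_i}2A_{g_i}=\operatorname{diag}(1,A)\succ0 .$$

The network splits into two independent systems, so it diverges as in Example 4.2. The proof of [9, Theorem 3.8] uses $A_{g_i}\succeq0$, which is not among its stated hypotheses. This example shows that Theorem 3.9(ii) of [9] is false without an additional assumption.

## 5. CONCLUSION

For centered Z-matrix problems with a strongly convex objective and one non-convex constraint, and for positive initial points with non-negative multipliers, we have found the exact range of condition numbers in which the averaged model always converges. Beyond this range we have found its exact worst-case growth rate. Every weight $\theta<1$ fails on some problem of this kind, while the weight $\theta=1$ solves all of them.

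## FUTURE WORK

When $b<0$, Theorem 3.3 gives boundedness strictly below the threshold. It decides neither convergence in that range nor boundedness at the threshold itself. The dimension in our construction tends to infinity as $\gamma$ approaches $\Gamma$, and the coefficients of the constraint have very different sizes. We have not determined the thresholds for a fixed dimension, for several constraints, or for initial points of mixed sign.

## APPENDIX

### Proof of Theorem 3.3

Put $W=\|x\|^2+2\lambda^2$. By Lemma 3.1, $x\ge0$ and $\mu\ge\sigma\lambda\ge0$. We distinguish two cases.

*Case 1.* If $\lambda+g\ge0$, then $\dot\lambda=g$ and $\mu=\lambda+\theta g$. Since $x^T\nabla g=2g-d^Tx-2c\ge2g-2c$, we obtain

$$\dot W\le-2a\|x\|^2+2\|b\|\|x\|-4\theta g^2+4c\mu . \tag{8}$$

*Case 2.* If $\lambda+g<0$, then $\dot\lambda=-\lambda$ and $\mu=\sigma\lambda$. Hence

$$\dot W\le2(\sigma\beta\lambda-a)\|x\|^2+2\|b\|\|x\|+2\sigma\lambda\|d\|\|x\|-4\lambda^2 . \tag{9}$$

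Below, $C_1,C_2,\dots$ are constants independent of time.

**(i)** Put

$$\lambda_c=\frac a{\sigma\beta},\qquad h=\sigma\beta(\lambda-\lambda_c),\qquad U=W-2\lambda_c^2 .$$

Since $b=d=0$ and $c<0$, both cases give

$$\dot W\le2h\|x\|^2-4\lambda\min\{\sigma|c|,\lambda\}. \tag{10}$$

Substituting $\|x\|^2=U-2(\lambda^2-\lambda_c^2)$ yields $\dot U\le2hU-\varphi(\lambda)$, where

$$\varphi(\lambda)=4\sigma\beta(\lambda-\lambda_c)^2(\lambda+\lambda_c)+4\lambda\min\{\sigma|c|,\lambda\}.$$

The function $\varphi$ is continuous and positive on $[0,\infty)$ and tends to infinity. Therefore $\varphi\ge\varphi_0$ for some $\varphi_0>0$. With $E(t)=\exp(2\int_0^th)$ we obtain

$$\frac{U(t)}{E(t)}\le U(0)-\varphi_0\int_0^t\frac{ds}{E(s)} . \tag{11}$$

On the other hand, (5) with $s=0$ gives

$$E(t)\le C_1e^{2(\sigma L-a)t}\|x(t)\|^{2\sigma}\le C_1e^{2\theta\Gamma t}\,W(t)^\sigma . \tag{12}$$

Whenever $W\ge4\lambda_c^2$, we have $W/2\le U\le|U(0)|E$. By (12), this implies $W^\theta\le C_2e^{2\theta\Gamma t}$. This proves global existence and the growth bound.

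Now let $\Gamma\le0$. Then $W$ is bounded, and so is $E$ by (12). By (11), $U(t_0)<0$ for some $t_0$.

As long as $U<0$ we have $\lambda<\lambda_c$, so $W$ is non-increasing by (10). Consequently

$$\lambda(t)\le\big(W(t_0)/2\big)^{1/2}<\lambda_c\qquad(t\ge t_0).$$

Thus $h$ stays below a negative constant. Moreover, $\min\{\sigma|c|,\lambda\}\ge\lambda\min\{1,\sigma|c|/\lambda_c\}$. Now (10) gives $\dot W\le-C_3W$ for $t\ge t_0$, with $C_3>0$.

**(ii)** In Case 1 we have $4c\mu-4\theta g^2\le4|c|\lambda+c^2$. Hence, in both cases,

$$\dot W\le2(\sigma\beta\lambda-a)\|x\|^2+C_4(1+\lambda)(1+\|x\|).$$

Fix $\sigma'\in(\sigma,1)$ and $a'\in(0,a)$. There are $C_5,C_6>0$ such that

$$2(\sigma'\beta\lambda-a')W-\dot W\ \ge\ C_5\|x\|^2-C_6(1+\lambda)+4\sigma'\beta\lambda^3-4a'\lambda^2 .$$

The right-hand side tends to infinity with $W$. So there is $W_0\ge\max\{1,W(0)\}$ such that

$$\dot W\le2(\sigma'\beta\lambda-a')W\qquad\text{whenever }W\ge W_0 . \tag{13}$$

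Since $b<0$, inequality (4) gives the uniform bound

$$v^Tx(t)\ge\min\{v^Tx(0),\,-v^Tb/L\}>0 .$$

Suppose that $W(t)>W_0$, and let $s$ be the last earlier time with $W(s)=W_0$. Integrate (13) over $[s,t]$, and apply (5) with $\lambda(s)\le W_0^{1/2}$ and $\|x(t)\|^2\le W(t)$. The result is

$$(1-\sigma')\ln W(t)\le C_7+2(\sigma'L-a')(t-s)\le C_7+2(\sigma'L-a')^+t .$$

This proves global existence. Letting $\sigma'\downarrow\sigma$ and $a'\uparrow a$ gives the bound on the rate. If $\Gamma<0$, we can choose $\sigma'L<a'$, and then $W$ is bounded. □

### Proof of Theorem 3.4

**The data.** Since $\Gamma=(L-a)/\theta-L$, we can choose $D\in(0,L-a)$ with $D/\theta>L+\gamma$. Put

$$\delta=\frac{L-a-D}4,\qquad j=\lceil D\rceil .$$

Choose $\varepsilon>0$ so small that $\nu=(D-(j+2)\varepsilon)/\theta$ satisfies

$$\frac{\nu}{1+(j+3)\varepsilon}>L+\gamma,\qquad \frac{\sigma\nu}9>(2j+1)\varepsilon . \tag{14}$$

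In particular, $D>(j+2)\varepsilon$. Put $k=\lceil2D/\varepsilon\rceil$, $N=j+k$ and $n=N+2$. These numbers are now fixed.

For a large parameter $T$ define

$$\eta=e^{-\varepsilon T},\qquad \tau=\eta^{1/2},\qquad \Lambda=\nu T,\qquad \omega=\frac{\ln2}{(1+\varepsilon)T},$$

$$T_1=(1+(j+3)\varepsilon)T,\qquad P=T_1+1 .$$

For $y=(u,w,z_1,\dots,z_N)$, define $A$ and $B$ by

$$y^TAy=a\|y\|^2+\omega w^2+(D+2\delta)\sum_{i=1}^Nz_i^2-2\delta\sum_{i=j}^{N-1}z_iz_{i+1},$$

$$y^TBy=\eta(u^2-w^2)-z_N^2-2\eta z_1(u+2w)-2\eta\sum_{i=1}^{j-1}z_iz_{i+1}.$$

Both are Z-matrices, and $B\not\succeq0$. For large $T$ we have $aI\preceq A\preceq LI$ and $\|B\|<2$. Take $c=-1$, $d=0$, and any $b\le0$ with $\|b\|\le a$. Then Proposition 2.3 applies. We rescale this problem at the end to obtain the prescribed $r$.

The roles of the variables are as follows. A large multiplier amplifies $z_N$, and the chain $z_N,\dots,z_1$ carries the gain to $u$ and $w$. The constraint then stays slack for a time close to $T$, until $w$ has decayed to the level of $u$. By then $z_N$ is so small relative to $u$ that the multiplier must become large again before it can restore feasibility. Lemmas A.1 and A.2 make this cycle precise.

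**Conventions.** We write $F\lesssim G$ if $F\le CT^CG$, where $C$ depends only on the fixed numbers. The symbol $o(1)$ refers to $T\to\infty$ and is uniform over the trajectories considered. All statements below hold for sufficiently large $T$.

Let $\vartheta\in[0,\theta]$ be the weight used in the network, and keep the notation $\sigma=1-\theta$. Then $\mu=\lambda+\vartheta\dot\lambda\ge\sigma\lambda$. Moreover,

$$\int_s^t\mu\le(t-s+\theta)\Lambda\qquad\text{if }0\le\lambda\le\Lambda\text{ on }[s,t]. \tag{15}$$

The equation for $x$ is linear once $\mu$ is given. So (15) shows that a solution cannot blow up in finite time while $0\le\lambda\le\Lambda$.

**Normalization.** Consider a trajectory with $x(0)=my(0)$, where $m\ge1$, $y(0)\ge0$ and $\|y(0)\|_1\le3$. Work on an initial part of $[0,P]$ on which $0\le\lambda\le\Lambda$. By (15), $\int\mu=O(T^2)$ there, and hence $\eta\int\mu=o(1)$.

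Let $y=(u,w,z)$ solve

$$\dot y=-(A-aI+\mu B)y, \tag{16}$$

with the function $\mu$ of this trajectory. Then $y\ge0$, and

$$\dot u=-\eta\mu u+\eta\mu z_1,\qquad \dot w=(-\omega+\eta\mu)w+2\eta\mu z_1 . \tag{17}$$

Put $q=\frac12y^TBy$ and $S=\sum_{i=1}^Nz_i$.

By Gronwall's inequality, both $y(t)$ and $x(t)-me^{-at}y(t)$ are bounded by a constant that depends on $T$ but not on $m$ or on the trajectory. Thus $m^{-2}e^{2at}g(x(t))-q(t)\to0$ uniformly as $m\to\infty$. We can therefore fix $M=M(T)\ge1$ such that, for all $m\ge M$,

$$q\le-\eta^2\ \Longrightarrow\ g\le-\Lambda,\qquad\qquad q\ge\eta^2\ \Longrightarrow\ g>2\Lambda/\tau . \tag{18}$$

**Lemma A.1.** Let $m\ge M$ and $0\le t_*\le T_1$. Suppose that $0\le\lambda\le\Lambda$ on $[0,t_*]$, and that at time $t_*$,

$$1\le u\le w\le(1+\eta)u,\qquad S\le\eta^{2/3}u,\qquad \sum_{i=j}^Nz_i\le\eta^{-j-1}e^{-DT}u . \tag{19}$$

Then $\lambda$ exceeds $\Lambda$ at some time in $I=[t_*,t_*+\tau]$.

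*Proof.* Suppose not, and put $u_*=u(t_*)$. By (15), $\int_I\mu\le\theta\Lambda+1$. Define

$$\Psi=\tau^k\Big(u+w+\sum_{i<j}z_i\Big)+\sum_{i=j}^N\tau^{N-i}z_i .$$

Coordinates coupled by $B$ have equal weights in $\Psi$. The column sums of $-B$ are at most $4\eta$, except for the last one, which equals $1$. The weights of coordinates coupled by $A$ differ by a factor $\tau$. It follows from (16) that

$$\dot\Psi\le(\mu+2\delta/\tau)\Psi .$$

We have $\tau^k\le e^{-DT}$, so (19) gives $\Psi(t_*)\lesssim\eta^{-j-1}e^{-DT}u_*$. Since $e^{\theta\Lambda}=\eta^{j+2}e^{DT}$, we obtain

$$z_N\le\Psi\lesssim\eta u_*\qquad\text{on }I .$$

Let $Y=u+w+S$. The column sums of $A-aI$ are non-negative, so both $\dot Y$ and $\dot S$ are at most $4\eta\mu Y+\mu z_N$. Consequently $Y\lesssim u_*$ and $S\lesssim\eta^{2/3}u_*$ on $I$. Equations (17) now give

$$|u(t)-u_*|+\big|w(t)-e^{-\omega(t-t_*)}u_*\big|\lesssim\eta u_* .$$

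Substituting these bounds into $y^TBy$ yields

$$\Big|\,2q(t)-\eta u_*^2\big(1-e^{-2\omega(t-t_*)}\big)\Big|\lesssim\eta^{5/3}u_*^2 .$$

On the second half of $I$, the main term is at least $\frac12\omega\eta^{3/2}u_*^2$. This dominates the error, because $\eta$ is exponentially small in $T$ and $\omega$ is of order $1/T$. Hence $q\ge\eta^2$ there.

By (18), $\dot\lambda\ge g>2\Lambda/\tau$ on an interval of length $\tau/2$. This contradicts $0\le\lambda\le\Lambda$. □

**Lemma A.2.** If $x(0)\ge0$, $\|x(0)\|_1\ge M$ and $\lambda(0)=\Lambda$, then $\lambda$ exceeds $\Lambda$ at some time in $(0,P]$.

*Proof.* Suppose that $\lambda\le\Lambda$ on $[0,P]$. Take $m=\|x(0)\|_1$, so that $\|y(0)\|_1=1$. Since $\dot\lambda\ge-\lambda$,

$$\mu(t)\ge\sigma\Lambda e^{-t}. \tag{20}$$

By (17) and $\eta\int\mu=o(1)$, we also have

$$u(s)\le2u(t)\qquad(0\le s\le t\le P). \tag{21}$$

*Step 1: transport along the chain.* There is $c_0>0$, independent of $T$, with the following property. If $\mu\ge\sigma/3$ on $[s,s+\frac13]$, and $y_p,y_{p'}$ are coordinates of which at least one is among the $z_i$, then

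$$y_{p'}(s+\tfrac13)\ge c_0\eta^jy_p(s). \tag{22}$$

To see this, multiply $y(t)$ by $\exp\int_s^t(L+\eta\mu)$. This factor is bounded independently of $T$, and the resulting linear system has only non-negative coefficients.

The two coordinates are joined by a path of $\ell\le N$ couplings. At most $j$ of them come from $B$, and their coefficients are at least $\sigma\eta/3$. The others have coefficient $\delta$. Successive integration along the path gives the product of these lower bounds times $3^{-\ell}/\ell!$. This proves (22).

*Step 2: amplification.* Some coordinate of $y(0)$ is at least $1/n$. On $[0,1]$, (20) gives $\mu\ge\sigma\Lambda/3$.

Apply (22) on $[0,\frac13]$ to reach $z_N$. Use $\dot z_N\ge(\mu-L)z_N$ on $[\frac13,\frac23]$. Then apply (22) on $[\frac23,1]$ to reach $u$. By (14),

$$u(1)\ge n^{-1}c_0^2\,\eta^{2j}e^{\sigma\Lambda/9-L}\ge2/\eta .$$

Hence $u\ge1/\eta$ on $[1,P]$, by (21).

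Put $J(t)=\int_0^t\eta\mu z_1$. Variation of constants in (17) gives

$$(1-o(1))J\le u\le1+J,\qquad 2e^{-\omega t}J\le w\le(1+o(1))(1+2J).$$

So the ratio $R=w/u$ satisfies

$$(2-o(1))e^{-\omega t}\le R(t)\le2+o(1)\qquad(1\le t\le P). \tag{23}$$

Since $2e^{-\omega T}=2^{\varepsilon/(1+\varepsilon)}>1$, we have $R>1+\eta$ on $[1,T]$.

Let $t_*$ be the first time in $[1,T_1]$ at which $R=1+\eta$, and put $t_*=T_1$ if there is none. Then $t_*\ge T$. On $[1,t_*]$,

$$2q\le\eta(u^2-w^2)\le-2\eta^2 .$$

By (18), $g\le-\Lambda\le-\lambda$ there. Hence $\dot\lambda=-\lambda$, and

$$\mu(t)\le\lambda(t)\le\Lambda e^{1-t}\qquad(1\le t\le t_*). \tag{24}$$

*Step 3: decay of the chain.* Put $t_1=\ln\Lambda$. By (20), $\mu\ge\sigma/3$ on $[t_1,t_1+\frac13]$. Thus (22) gives

$$S(t_1)\lesssim\eta^{-j}u(t_1+\tfrac13).$$

Define $\Phi(t)=\sum_{i=1}^Ne^{-(j-i)^+t}z_i(t)$. Its weights are non-increasing in time. They equal $1$ on the coordinates coupled by $A$, and they differ by a factor $e^t$ across each coupling of $B$ within the chain. Therefore

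$$\dot S\le(-D+\mu)S+\eta\mu(u+2w),$$

$$\dot\Phi\le(-D+\mu+2\eta\mu e^t)\Phi+\eta\mu e^{-(j-1)t}(u+2w).$$

By (24), $\int_{t_1}^{t_*}\mu\le e$ and $\int_{t_1}^{t_*}\eta\mu e^t\,dt=o(1)$. By (23), (24) and $j\ge D$, the last term in the inequality for $\Phi$ is $\lesssim\eta e^{-Dt}u$. Also $e^{Dt_1}=\Lambda^D\lesssim1$.

Gronwall's inequality, started at $t_1$ and combined with (21), now gives

$$S(t)\lesssim(\eta^{-j}e^{-Dt}+\eta)\,u(t),\qquad \Phi(t)\lesssim\eta^{-j}e^{-Dt}u(t) \tag{25}$$

for $t_1+\frac13\le t\le t_*$.

*Step 4: the ratio reaches $1+\eta$.* Suppose that $R>1+\eta$ on all of $[1,T_1]$, so that $t_*=T_1$. By (17),

$$\dot R\le(-\omega+2\eta\mu)R+2\eta\mu S/u .$$

Put $t_2=(j+1)\varepsilon T$. On $[t_2,T_1]$, (24) gives $\mu\lesssim\eta^{j+1}$ and (25) gives $S/u\lesssim\eta^{-j}$. The last term above is therefore $\lesssim\eta^2$.

Since $T_1-t_2=(1+2\varepsilon)T$, it follows from (23) that

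$$R(T_1)\le(2+o(1))\,2^{-(1+2\varepsilon)/(1+\varepsilon)}+o(1)<1 .$$

This is a contradiction. Hence $R(t_*)=1+\eta$.

Finally, $t_*\ge T$ and $\eta^{-j}e^{-DT}\le\eta^2$. So (25), together with $\sum_{i\ge j}z_i\le\Phi$, implies the last two inequalities of (19) for large $T$. Lemma A.1 shows that $\lambda$ exceeds $\Lambda$ by the time $t_*+\tau\le P$, contrary to our assumption. □

**Exponential growth.** Put $\rho=\Lambda(1-e^{-P})/P$. As $T\to\infty$, $\rho$ tends to $\nu/(1+(j+3)\varepsilon)$. By (14), we can fix $T$ so large that both lemmas hold and

$$L+\gamma\le\rho\le\sigma\Lambda .$$

Let $x(0)\ge0$, $x_n(0)\ge M$ and $\lambda(0)\ge\Lambda$. Since $\dot x_n\ge(\mu-L)x_n$,

$$x_n(t)\ge x_n(0)\exp\Big(\int_0^t\mu-Lt\Big). \tag{26}$$

Call a maximal open time interval on which $\lambda<\Lambda$ a *gap*. Outside the gaps, $\mu\ge\sigma\Lambda\ge\rho$.

If a gap begins at $s$, then $\lambda(s)=\Lambda$. For $0\le t-s\le P$, concavity of $1-e^{-t}$ gives

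$$\int_s^t\lambda\ge\Lambda\big(1-e^{-(t-s)}\big)\ge\rho(t-s).$$

Moreover, $\int_s^t\mu=\int_s^t\lambda+\vartheta(\lambda(t)-\Lambda)$. So the integral of $\mu$ over a completed gap of length at most $P$ is at least $\rho$ times that length. Over an initial part of a gap, of length at most $P$, the same bound holds with a loss of at most $\Lambda$.

Suppose that some gap is longer than $P$, and let $s$ be the left end of the first such gap. Then $\int_0^s\mu\ge\rho s$, so $x_n(s)\ge M$ by (26). This contradicts Lemma A.2 applied at time $s$.

Hence no gap is longer than $P$, and $\int_0^t\mu\ge\rho t-\Lambda$ throughout the interval of existence. By (26),

$$x_n(t)\ge e^{-\Lambda}x_n(0)\,e^{\gamma t}. \tag{27}$$

**Zero initial multiplier.** Let $\lambda(0)=0$ and $x(0)=m(1,w,z_1,\dots,z_N)$, where

$$m>Me^{DT+L},\qquad 1<w<1+\eta,\qquad e^{-DT}<z_i<2e^{-DT}.$$

These points form a non-empty open set. They are positive, and they are feasible because $x(0)^TBx(0)<0$.

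They satisfy (19) with $t_*=0$. By Lemma A.1, $\lambda(s)=\Lambda$ for some $s\le\tau\le1$. By (26), $x_n\ge e^{-L}x_n(0)\ge M$ on $[0,s]$. Applying (27) from time $s$ proves (7) with $C_0=e^{-\Lambda-L-\gamma}$.

**Rescaling.** Choose $K$ with $Kr\ge\max\{M,\Lambda\}$. If $(x,\lambda)$ solves (2) for $f$ and $g$, then $(x/K,\lambda/K)$ solves (2) for

$$K^{-2}f(Kx)=\tfrac12x^TAx+(b/K)^Tx,\qquad K^{-1}g(Kx)=\tfrac12x^T(KB)x-1/K .$$

The rescaled problem still belongs to $\mathcal Z(a,L)$ and satisfies the assumptions of Proposition 2.3. It has properties (i) and (ii) with $b_0=a/K$.

If the interval of existence is infinite, (7) shows that $x$ is unbounded. If it is finite, $x$ is again unbounded, since otherwise (3) would bound $\lambda$ and the solution could be continued. □
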